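\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\poly}{\mathrm{poly}}

\title{Stable sparse recovery at the Singleton bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sketch $Ax$ can determine every $k$-sparse vector $x\in\R^n$ only if $A$ has at least $2k$ rows. Prony's method attains this bound, but it amplifies errors exponentially. The efficient algorithms known to be stable on every input use $\Omega(k\log(n/k))$ rows, and for $\ell_1$-minimization that many are necessary.

We show that stability and efficiency are both possible at essentially $2k$ rows. For all constants $\delta\in(0,1/2)$ and $\eps>0$, we construct an explicit binary matrix with $(2+\eps)\delta n$ rows and a bounded number of ones in each row and column. It comes with a deterministic iterative decoder that achieves the $\ell_1/\ell_1$ guarantee with sparsity $\delta n$, for every signal and under adversarial noise, with constants independent of $n$. The decoder takes linear time per bit of accuracy. For arbitrary $k$, a randomized variant of the construction has $O(k)$ rows, polynomial-time recovery of every signal, and an approximation factor quasipolynomial in $n/k$. With $O(k)$ rows, a factor polynomial in $n/k$ is unavoidable.
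\end{abstract}

\section{Introduction}

\subsection{Background}

How many linear measurements does an efficient algorithm need to recover every sparse vector, if it must also tolerate small perturbations? We study this question in the formulation used by Bhattacharyya and Nair \cite{BN14}. A vector is {\em $k$-sparse} if it has at most $k$ nonzero entries, and $\sigma_k(x)$ denotes the $\ell_1$ distance from $x$ to the set of $k$-sparse vectors.

\begin{definition}[Approximate sparse recovery]
An algorithm solves {\em $(C_1,C_2)$-approximate sparse recovery} for $A\in\R^{m\times n}$ with sparsity $k$ if, for every $x\in\R^n$, every $\eta>0$ and every $y$ with $\|y-Ax\|_1\le\eta$, it returns on input $(y,\eta)$ a vector $z$ with
$$\|z-x\|_1\le C_1\,\sigma_k(x)+C_2\,\eta .$$
\end{definition}

Distinct $k$-sparse vectors must have distinct sketches, so $m\ge 2k$ when $k\le n/2$. This is the Singleton bound of coding theory. Vandermonde matrices attain it, and Prony's method decodes them (see \cite{AT08}). However, a cluster of adjacent nonzero entries can have an exponentially small sketch \cite{Moi15}, so the constants are exponential in $k$.

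Compressed sensing \cite{CRT06,Don06} achieves absolute constants with $m=O(k\log(n/k))$. The same length is possible with sparse binary matrices \cite{BGIKS08} and fast decoders \cite{IR08,BIR08,GLPS17}. For $k=\delta n$, \cite{BN14} gives an explicit scheme with $O(\sqrt\delta\log(1/\delta)n)$ rows from Tanner codes on spectral expanders. It is decoded by linear programming, and that paper asks for a fast iterative decoder that handles approximately sparse vectors.

The logarithm has been removed before by giving up efficiency or uniformity. Gaussian matrices with $O(k)$ rows allow recovery of all sparse vectors by nonconvex $\ell_p$-minimization \cite{CS08}, for which no polynomial-time algorithm is known. If the matrix is random and need only work for each fixed signal with high probability, efficient robust recovery is possible with $O(k)$ rows \cite{BJCC16}. When the empirical distribution of the signal is also known, spatial coupling \cite{DJM13} reaches the information-theoretic limit of \cite{WV10}.

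\subsection{Our results}

The table compares efficient schemes that work for all signals simultaneously. Here $\delta=k/n$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Scheme & Sketch length & Factor $C_1$ & Decoder\\
\hline
Prony, \cite{AT08} & $2k$ & exponential in $k$ & algebraic\\
\cite{BGIKS08,IR08} & $O(k\log(n/k))$ & $O(1)$ & LP or iterative\\
\cite{BN14}, constant $\delta$ & $O(\sqrt\delta\log(1/\delta)\,n)$ & $O(1)$ & LP\\
\hline
Theorem \ref{thm:main}, constant $\delta$ & $(2+\eps)k$ & $O_{\delta,\eps}(1)$ & iterative\\
Theorem \ref{thm:general} & $O(k)$ & $2^{\mathrm{polylog}(n/k)}$ & iterative\\
\hline
\end{tabular}
\end{center}

Running times count arithmetic operations and comparisons. {\em Explicit} means constructible in deterministic time polynomial in $n$.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/2)$ and $\eps>0$. For every sufficiently large $n$ there is an explicit matrix $A\in\{0,1\}^{m\times n}$ such that:
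\begin{itemize}
\item $m\le(2+\eps)\delta n$.
\item Every row and every column of $A$ has at most $C$ ones.
\item A deterministic algorithm solves $(C,C)$-approximate sparse recovery for $A$ with sparsity $\lfloor\delta n\rfloor$ in time $Cn\log(2+\|y\|_1/\eta)$.
\end{itemize}
The constant $C$ depends only on $\delta$ and $\eps$.
\end{theorem}

As in the main theorem of \cite{BN14}, the recovery constants may depend on $\delta$ but not on $n$. Theorem \ref{thm:main} determines the optimal sketch length in that setting, including the leading constant. Its decoder runs in time $O(n\log n)$ whenever $\|y\|_1/\eta$ is polynomial in $n$. Our second result removes the restriction to linear sparsity.

\begin{theorem}\label{thm:general}
Let $1\le k\le n/2$ and $L=\lceil\log_2(n/k)\rceil$. One can sample in polynomial time an integer matrix $A$ with $n$ columns such that, with probability at least $0.9$:
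\begin{itemize}
\item $A$ has $O(k)$ rows.
\item Every column has $O(L^6)$ nonzero entries, each of $O(L^8)$ bits.
\item A deterministic algorithm solves $(C,C)$-approximate sparse recovery for $A$ with sparsity $k$ and $C=2^{O(L^8)}$, in time $k\,(n/k)^{O(1)}\log(2+\|y\|_1/\eta)$.
\end{itemize}
All implied constants are absolute.
\end{theorem}

The probability here concerns only the construction: a good matrix works for every signal. We know of no earlier polynomial-time scheme for all signals that has $o(k\log(n/k))$ rows and an approximation factor subexponential in $k$.

\subsection{Relation to coding theory and expander graphs}

The kernel of the matrix in Theorem \ref{thm:main} is a real low-density parity-check code of rate at least $1-(2+\eps)\delta$. It corrects any $\delta n$ errors of arbitrary size, and it amplifies further $\ell_1$ noise by a constant. Iterative decoding of real Tanner codes, far from this rate, goes back to Guruswami, Lee and Wigderson \cite{GLW08}.

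Over finite alphabets, expanders give codes near the Singleton bound with linear-time decoders, by work of Alon, Edmonds and Luby \cite{AEL95} and of Guruswami and Indyk \cite{GI05}. Their codes have large symbols. Over the reals, their method therefore applies to vectors whose nonzero entries fill a few long {\em chunks}. Such vectors are known to need fewer measurements \cite{BCDH10}. An arbitrary sparse vector, however, can touch every chunk.

We use the order of the reals to turn scattered entries into chunks. Cut $x$ into blocks of length $d$, and replace each block by its moments $\sum_a x_aa^i$, $0\le i<d$, multiplying the $i$th moment by $\theta^i$ for a tiny constant $\theta$. Call this invertible map $W$. If a block has $u$ nonzero entries, its first $u$ moments control the others. So almost all the mass of its image lies in the first $u$ coordinates, {\em wherever those entries are}. Our matrix is $TW$, where $T$ is a Tanner measurement matrix for chunks.

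One application of the decoder for $T$ is not enough, because the small coordinates of $Wx$ carry the positions of the entries. So we iterate. Given an estimate of $Wx$, we find in each block the sparsest vector that explains it. Suppose that vector has $u$ entries and the true block has $u'\ge u$. The image of their difference is concentrated on the first $u+u'$ coordinates. We declare the first $2u$ coordinates erased, which leaves $u'-u$ errors. An erasure costs one row and an error costs two, for a total of $2u+2(u'-u)=2u'$. Summing over the blocks gives $2k$.

Nested inner syndromes come from multilevel concatenation \cite{BZ82}, and letting the inner decoder choose the erasures comes from \cite{For66}. The new ingredient is the geometric weighting, which lets all the levels share the same outer measurements.

\subsection{On the decoder and the constants}

The decoder cannot be $\ell_1$-minimization. For any matrix, that algorithm needs $m=\Omega(k\log(n/k))$ to recover all $k$-sparse vectors when $k\ge2$; see \cite{LN06} and \cite[Chapter 10]{FR13}.

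The approximation factor must also depend on $n/k$. Every decoder, efficient or not, needs $m=\Omega(k\log(n/k)/\log(2+C_1))$ \cite{DIPW10}. Thus $m=O(k)$ forces $\log(2+C_1)=\Omega(L)$, whereas Theorem \ref{thm:general} gives $O(L^8)$. We do not close this gap, and we do not obtain the constant $2+\eps$ or explicitness in Theorem \ref{thm:general}. The constants in both theorems are very large, and we make no claim of practicality.

\section{Preliminaries}

\subsection{Basic notions}

Logarithms are to base $2$. For a matrix, $\|A\|$ is the $\ell_1\to\ell_1$ operator norm. A {\em restriction} of a vector is obtained by setting some entries to zero.

A bipartite graph of left degree $D$ is {\em $s$-lossless} if every set $S$ of at most $s$ left vertices has at least $0.99D|S|$ neighbors. Its adjacency matrix has one column for each left vertex.

\begin{theorem}[{\cite{CRVW02}; \cite[Chapter 13]{FR13}}]\label{thm:lossless}
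\begin{itemize}
\item[(a)] For every $\beta>0$ there are $\alpha\in(0,1)$ and $D$ such that, for all large $n$, there is an explicit $\alpha n$-lossless graph with $n$ left vertices of degree $D$ and at most $\beta n$ right vertices.
\item[(b)] For $1\le s\le n/2$, a random graph with $n$ left vertices, a suitable left degree $D=O(\log(n/s))$ and $O(sD)$ right vertices is $s$-lossless with probability at least $0.99$.
\end{itemize}
\end{theorem}

In any bipartite graph we can {\em split} the right vertices into pieces whose degree is at most the average right degree, rounded up. This at most doubles their number, and it preserves losslessness.

\begin{theorem}[{Sparse matching pursuit \cite{BIR08}; see \cite[Chapter 13]{FR13}}]\label{thm:smp}
There are absolute constants $\rho<1$ and $\tau$ with the following property. Let $G$ be the adjacency matrix of a $3s$-lossless graph with $n$ left vertices of degree $D$. Given $Gb+e$ with $b$ $s$-sparse, and an integer $j\ge1$, one can compute deterministically in time $O(jnD)$ a vector $\hat b$ with $\|\hat b-b\|_1\le\rho^j\|b\|_1+\tau\|e\|_1/D$.
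\end{theorem}

\subsection{Moments}

For $x\in\R^d$ let $\mu_i(x)=\sum_{a=1}^d x_aa^i$ and $V_rx=(\mu_i(x))_{0\le i<r}$. For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. For $U\subseteq[d]$ put $\pi_U(X)=\prod_{a\in U}(X-a)$. Then $\|\pi_U\|\le(2d)^{|U|}$, and $|\pi_U(a)|\ge1$ for $a\in[d]\setminus U$.

\begin{lemma}\label{lem:decay}
Let $0<\theta\le1$, let $f\in\R^d$ be $u$-sparse, and let $j\ge0$ and $j+u\le t$. Suppose that $\theta^i|\mu_i(f)|\le\lambda$ for $j\le i<j+u$. Then $\|f\|_\infty\le(2d)^t\lambda\theta^{1-j-u}$. Consequently, for every restriction $f'$ of $f$,
$$\theta^{l}|\mu_i(f')|\le(2d)^{2t}\theta\lambda\qquad\text{whenever }l\ge j+u\text{ and }0\le i<t .$$
\end{lemma}
\begin{proof}
Let $S$ be the support of $f$. For $a\in S$ take $p=X^j\pi_{S\setminus\{a\}}$, whose monomials have degrees in $[j,j+u)$. Then
$$|f_a|\le|f_ap(a)|=\Big|\sum_ip_i\mu_i(f)\Big|\le(2d)^t\lambda\theta^{1-j-u}.$$
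The second claim follows from $|\mu_i(f')|\le d^t\|f\|_\infty$.
\end{proof}

The next lemma is the classical Prony, or Berlekamp--Welch, decoder for errors and erasures, with a crude stability bound.

\begin{lemma}\label{lem:prony}
Given $\hat\mu\in\R^r$, a set $E\subseteq[d]$ and an integer $u\ge0$ with $|E|+2u\le r$, one can compute in time $\poly(d,r)$ an $(|E|+u)$-sparse vector $z$ with the following property. For every $x\in\R^d$ with at most $u$ nonzero entries outside $E$,
$$\|z-x\|_1\le(2d)^{5r}\,\|\hat\mu-V_rx\|_\infty .$$
\end{lemma}
\begin{proof}
For $r=0$ return $0$. Otherwise put $Q=(2d)^r$, and write $\hat\mu(q)=\sum_iq_i\hat\mu_i$ for polynomials $q$ of degree less than $r$. Find a polynomial $p$ of degree at most $u$ with $\|p\|=1$ and
$$\hat\mu(X^ip\,\pi_E)=0\qquad(0\le i<u).$$
This is a homogeneous system of $u$ equations in $u+1$ unknowns. By Lagrange interpolation, among any $u+1$ points of $[d]$ there is one with $|p(a)|\ge1/((u+1)(2d)^u)\ge1/Q$. Hence
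$$U=E\cup\{a\in[d]:|p(a)|<1/Q\}$$
has at most $|E|+u$ elements. Return the vector $z$ supported on $U$ whose first $|U|$ moments agree with $\hat\mu$.

Let $\nu=\|\hat\mu-V_rx\|_\infty$. The vector $(x_ap(a)\pi_E(a))_a$ is $u$-sparse, and its first $u$ moments are at most $(2d)^{|E|}\nu$ in absolute value. By Lemma \ref{lem:decay} with $\theta=1$ and $t=u$, its entries are at most $Q\nu$. Therefore $|x_a|\le Q^2\nu$ for $a\notin U$.

Write $x_U$ for the restriction of $x$ to $U$. The first $|U|$ moments of $z-x_U$ are at most $\nu+ud^rQ^2\nu\le2Q^3\nu$. Another application of Lemma \ref{lem:decay} gives $\|z-x_U\|_\infty\le2Q^4\nu$. Thus $\|z-x\|_1\le2dQ^4\nu\le Q^5\nu$.
\end{proof}

\subsection{Tanner measurements}

Let $H$ be a bipartite multigraph with $N$ left vertices of degree $g$, and with right degrees at most $\Delta$. Its edges index the coordinates of $\R^{Ng}$. The $g$ edges at a left vertex form a {\em chunk}.

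For disjoint sets of chunks $\cE$ (erasures) and $\cF$ (errors), the {\em cost} of $(\cE,\cF)$ is $g(|\cE|+2|\cF|)$. The {\em load} of a right vertex is the number of its edges in $\cE$ plus twice the number in $\cF$. We write $v_{\rm out}$ for the restriction of $v$ to the chunks outside $\cE\cup\cF$.

\begin{definition}
Let $r,s\ge1$ be integers. A right vertex is {\em overloaded} if its load exceeds $r$. The graph $H$ is {\em $(\kappa,r,s)$-balanced} if, for every $(\cE,\cF)$ of cost at most $\kappa$, at most $s$ edges of $\cE\cup\cF$ end at overloaded vertices.
\end{definition}

Fix such an $H$, and let $G$ be the adjacency matrix of a $9s$-lossless graph with $Ng$ left vertices of degree $D$. The {\em Tanner measurement matrix} $T$ is defined by
$$Tv=\big((V_rv_{\Gamma(q)})_q,\ Gv\big),$$
where $q$ ranges over the right vertices of $H$ and $v_{\Gamma(q)}$ lists the entries on the edges at $q$. Note that $\|T\|\le r\Delta^r+D$. The following is a real, noise-tolerant version of the decoders in \cite{AEL95,GI05}.

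\begin{lemma}\label{lem:outer}
There is a number $1\le K_1\le(2\Delta)^{O(r)}D$ such that the following holds for every $\theta\in(0,1]$. Given $y=Tv+e$ and a set of chunks $\cE$, one can compute in time $Ng\cdot\poly(\Delta,r,D)\log(2/\theta)$ a vector $\hat v$ with
$$\|\hat v-v\|_1\le\theta\|v\|_1+K_1\big(\|v_{\rm out}\|_1+\|e\|_1\big)$$
for every $\cF$ such that $(\cE,\cF)$ has cost at most $\kappa$.
\end{lemma}
\begin{proof}
Put $K=(2\Delta)^{5r}$. At a right vertex $q$, let $E_q$ be the set of erased edges. If $|E_q|\le r$, apply Lemma \ref{lem:prony} to the measurements of $q$ with $E=E_q$ and $u=\lfloor(r-|E_q|)/2\rfloor$. Otherwise output zero at $q$. Let $z\in\R^{Ng}$ collect these outputs. Taking $x=0$ in Lemma \ref{lem:prony} shows that $\|z\|_1\le K\|y\|_1$.

Let $v'=v-v_{\rm out}$ and $e'=y-Tv'$, so that $\|e'\|_1\le\|e\|_1+\|T\|\,\|v_{\rm out}\|_1$. Write $v'-z=b+b'$, where $b$ is the part on the edges at overloaded vertices. At every other vertex Lemma \ref{lem:prony} applies to $v'$, so $\|b'\|_1\le K\|e'\|_1$.

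An overloaded vertex meets more than $r/2$ edges of $\cE\cup\cF$, so there are at most $2s/r$ such vertices. Each carries at most $r$ nonzero entries of $z$, and together they carry at most $s$ nonzero entries of $v'$. Hence $b$ is $3s$-sparse. Also $\|b\|_1\le(1+K\|T\|)(\|v\|_1+\|e\|_1)$.

Subtracting $Gz$ from the last part of $y$ gives $Gb$ with an error of norm at most $D\|b'\|_1+\|e'\|_1$. Apply Theorem \ref{thm:smp} with sparsity $3s$ and the least $j$ such that $\rho^j(1+K\|T\|)\le\theta$. Return $\hat v=z+\hat b$. Then
$$\|\hat v-v\|_1\le\theta(\|v\|_1+\|e\|_1)+\tau(\|b'\|_1+\|e'\|_1)+\|b'\|_1+\|v_{\rm out}\|_1 ,$$
and the bounds on $b'$ and $e'$ give the claim.
\end{proof}

\section{Proof of Main Result}

Let $W:\R^n\to\R^{Ng}$ be a linear map with a left inverse $W^-$. We first isolate what the decoder needs from $W$.

\begin{definition}
A {\em $(k,\kappa,K_2,\theta)$-predictor} for $W$ is a deterministic algorithm that takes $\hat w\in\R^{Ng}$ and $\nu>0$, and returns $\tilde w\in\R^{Ng}$ and a set of chunks $\cE$, with the following property. For every $k$-sparse $x$ with $\|Wx-\hat w\|_1\le\nu$, there is a set $\cF$ such that $(\cE,\cF)$ has cost at most $\kappa$ and
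$$\|Wx-\tilde w\|_1\le K_2\nu,\qquad\|(Wx-\tilde w)_{\rm out}\|_1\le K_2\theta\nu .$$
\end{definition}

A predictor may increase the error, but it confines almost all of the error to a few chunks. In our constructions neither $K_1$ nor $K_2$ depends on $\theta$, so $\theta$ can be chosen last.

\begin{theorem}\label{thm:reduction}
Let $T$ and $K_1$ be as in Lemma \ref{lem:outer}. Suppose that $W$ has a $(k,\kappa,K_2,\theta)$-predictor with $K_2\ge1$ and $\theta\le1/(16K_1K_2)$. Then $(C,C)$-approximate sparse recovery for $A=TW$ with sparsity $k$ can be solved with $C\le\poly(K_1,\|A\|,\|W^-\|)$. The algorithm uses $O(\log(2+\|y\|_1/\eta))$ rounds. A round consists of one call to the predictor, one call to Lemma \ref{lem:outer}, a bounded number of multiplications by $T$, $W$ and $W^-$, and linear additional work.
\end{theorem}
\begin{proof}
For a given $y$ and $\nu_0>0$, consider the following iteration. Put $\hat w_0=0$ and $\nu_j=2^{-j}\nu_0$. In round $j$:
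\begin{enumerate}
\item Run the predictor on $(\hat w_j,\nu_j)$ to obtain $(\tilde w,\cE)$.
\item Apply Lemma \ref{lem:outer} to $y-T\tilde w$ and $\cE$ to obtain $\hat v$.
\item Set $\hat w_{j+1}=\tilde w+\hat v$.
\end{enumerate}
Let $x$ be $k$-sparse with $\|Wx\|_1\le\nu_0$, and put $R=\|y-Ax\|_1$. We claim that
\begin{equation}\label{eq:invariant}
\|\hat w_j-Wx\|_1\le\nu_j\qquad\text{whenever }\nu_j\ge2K_1R .
\end{equation}
This holds for $j=0$. Suppose that $\nu_{j+1}\ge2K_1R$ and that it holds for $j$. Lemma \ref{lem:outer} with $v=Wx-\tilde w$ gives
$$\|\hat w_{j+1}-Wx\|_1\le\theta K_2\nu_j+K_1(K_2\theta\nu_j+R)\le\frac{\nu_j}8+\frac{\nu_j}4\le\nu_{j+1}.$$

Next we deduce that any two $k$-sparse vectors satisfy
\begin{equation}\label{eq:lower}
\|W(x-x')\|_1\le4K_1\|A(x-x')\|_1 .
\end{equation}
Take any $\nu>2K_1\|A(x-x')\|_1$. Run the iteration with $y=Ax'$ and $\nu_0=2^j\nu$, where $j$ is so large that $\nu_0$ exceeds both $\|Wx\|_1$ and $\|Wx'\|_1$. By \eqref{eq:invariant}, the same vector $\hat w_j$ is within $\nu$ of $Wx$ and of $Wx'$. This proves \eqref{eq:lower}.

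Now we describe the decoder. It takes $\nu_0=8K_1\|y\|_1$ and stops at the first $J\ge0$ with $\nu_J\le4K_1\eta$. For $0\le j\le J$, it forms the candidate $z_j$ by keeping the $k$ largest entries of $W^-\hat w_j$ in absolute value. It returns a candidate $z$ that minimizes $\|y-Az\|_1$.

Let $x^*$ be the true signal and $x$ its best $k$-sparse approximation. Put
$$R^+=\max(\eta,\|y-Ax\|_1)\le\eta+\|A\|\,\sigma_k(x^*).$$
If $\|y\|_1\le R^+$, the candidate $z_0=0$ has residual at most $R^+$. Otherwise \eqref{eq:lower} with $x'=0$ gives $\|Wx\|_1\le4K_1(\|y\|_1+R^+)\le\nu_0$. The first $j$ with $\nu_j\le4K_1R^+$ then satisfies $j\le J$ and $\nu_j>2K_1R^+$. By \eqref{eq:invariant},
$$\|z_j-x\|_1\le2\|W^-\hat w_j-x\|_1\le8K_1\|W^-\|R^+ .$$
In both cases $\|y-Az\|_1\le(1+8K_1\|A\|\,\|W^-\|)R^+$. Applying \eqref{eq:lower} to $z$ and $x$ gives
$$\|z-x^*\|_1\le\sigma_k(x^*)+4K_1\|W^-\|\big(2+8K_1\|A\|\,\|W^-\|\big)R^+ .\qedhere$$
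\end{proof}

We now define the map $W$ for Theorem \ref{thm:main}. Let $1/\beta$ be an integer, let $d=g/\beta$, and suppose that $n':=Ng\ge n+d$. Cut $x$ into blocks $x_b\in\R^d$, padding the last block with zeros. Put
$$W_0x_b=(\theta^i\mu_i(x_b))_{0\le i<d},$$
and let $Wx$ be the concatenation of these vectors, padded with zeros to length $n'$. The chunks are consecutive runs of $g$ coordinates. The matrix $W_0$ is invertible, and $W^-$ inverts it block by block.

\begin{lemma}\label{lem:flat}
For every $\theta\in(0,1]$, this map has a $(k,\,2k+5\beta n',\,K_2,\,\theta)$-predictor that runs in time $O_d(n')$, where $K_2=d(2d)^{2d}(1+\sqrt d/\beta)$.
\end{lemma}
\begin{proof}
Put $\lambda=d\nu/(\beta n')$. In each block, find a sparsest $z_b\in\R^d$ with $\|W_0z_b-\hat w_b\|_2\le\lambda$, by solving a least squares problem for each of the $2^d$ supports. Such a vector exists because $W_0$ is invertible. Let $u_b$ be its number of nonzero entries. Set $\tilde w_b=W_0z_b$, and put in $\cE$ the chunks of the block that meet its first $2u_b$ coordinates. Set $\tilde w$ to zero on the padding.

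Let $x$ be $k$-sparse with $\|Wx-\hat w\|_1\le\nu$, and let $k_b$ be the number of nonzero entries of $x_b$. There are at most $n'/d$ blocks, so
$$\|Wx-\tilde w\|_1\le\nu+\frac{n'}d\sqrt d\,\lambda=(1+\sqrt d/\beta)\nu .$$
Put in $\cF$ the chunks of block $b$ that meet its first $k_b+u_b$ coordinates and are not in $\cE$. The vector $x_b-z_b$ is $(k_b+u_b)$-sparse. By Lemma \ref{lem:decay} with $j=0$ and $t=d$, every later coordinate of $W_0(x_b-z_b)$ is at most $(2d)^{2d}\theta\|W_0(x_b-z_b)\|_1$ in absolute value. Summing gives $\|(Wx-\tilde w)_{\rm out}\|_1\le K_2\theta\nu$.

It remains to bound the cost. Block $b$ contributes at most
$$(2u_b+g)+2\big(\max(k_b-u_b,0)+g\big)=2\max(k_b,u_b)+3g .$$
If $\|W_0x_b-\hat w_b\|_1\le\lambda$, then $x_b$ is itself an admissible choice of $z_b$, so $u_b\le k_b$. At most $\nu/\lambda=\beta n'/d$ blocks violate this condition, and in those $u_b\le d$. The total cost is therefore at most $2k+2\beta n'+3gn'/d=2k+5\beta n'$.
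\end{proof}

The matrix $TW$ is sparse but not binary. Writing each entry in binary would multiply the number of rows. We avoid this with a variant of Lindstr\"om's coin-weighing construction \cite{Lin65}.

\begin{lemma}\label{lem:binary}
Fix $c\ge1$ and $\beta>0$. Let $A$ have $m$ rows, entries in $\{0,1,\dots,c\}$, and at most $c$ nonzero entries in each row and column. Then one can compute in polynomial time a factorization $A=PB$, where $B$ is binary with at most $(1+\beta)m+O(1)$ rows, $P$ has entries in $\{0,\pm1\}$, and both have $O(1)$ nonzero entries in each row and column. The implied constants depend only on $c$ and $\beta$.
\end{lemma}
\begin{proof}
Choose $w$ with $2^{w-1}\ge c$. Then choose $\ell$ so large that $\sum_{i\le w}\binom\ell i\le(1+\beta)\binom\ell w$. The support of a row meets at most $c^2$ other supports. So greedy coloring divides the rows into at most $c^2+1$ classes, each consisting of rows with disjoint supports. Cut each class into groups of $\binom\ell w$ rows, completing its last group with zero rows.

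Index the rows of a group by the $w$-subsets $S$ of $[\ell]$. We replace them by binary rows indexed by the sets $Z\subseteq[\ell]$ with $|Z|\le w$. A column that vanishes on the group remains zero. Any other column $j$ has exactly one nonzero entry $a$ in the group, say in row $S$. Choose a family $\mathcal S$ of $a$ even-sized subsets of $S$, and let $B_{Z,j}=1$ exactly when $Z\cap S\in\mathcal S$. For every $w$-set $S'$,
$$\sum_{Z\subseteq S'}(-1)^{|Z|}B_{Z,j}=\begin{cases}a&\text{if }S'=S,\\0&\text{otherwise.}\end{cases}$$
In the second case, adding or removing a fixed element of $S'\setminus S$ pairs the terms into opposites. So each old row is a signed sum of new rows from its group, and this defines $P$. All groups have bounded size, which gives the sparsity claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k=\lfloor\delta n\rfloor$. Choose $\beta\le\min(1/2,\eps\delta/20)$ with $1/\beta$ an integer, and take $\alpha,D$ from Theorem \ref{thm:lossless}(a). Choose a prime $p\equiv1\pmod4$ with $g=p+1\ge200/(\alpha\beta^2)$, and put $d=g/\beta$.

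For every large prime $q\equiv1\pmod{4p}$, there is an explicit $g$-regular graph on $q(q^2-1)/2$ vertices in which every eigenvalue other than the top one is at most $2\sqrt g$ in absolute value \cite{LPS88}. By the prime number theorem in progressions, we can choose its number of vertices $N$ so that $n+d\le n'=Ng=(1+o(1))n$. Let $H$ be its bipartite double cover, and put
$$\kappa=2k+5\beta n',\qquad r=\lceil\kappa/N+\beta g\rceil,\qquad s=\lceil16n'/(\beta^2g)\rceil .$$

We check that $H$ is $(\kappa,r,s)$-balanced. The vector of loads is the adjacency matrix applied to a vector in $\{0,1,2\}^N$. Its mean is at most $\kappa/N$. By the eigenvalue bound, the squared deviations from the mean sum to at most $4g\cdot4N=16n'$. So at most $16n'/(\beta g)^2$ vertices are overloaded, and they meet at most $s$ edges.

For large $n$ we have $9s\le\alpha n'$. Theorem \ref{thm:lossless}(a), followed by splitting, gives a matrix $G$ with $n'$ columns, at most $2\beta n'$ rows, and bounded row weights. Hence $T$ has at most
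$$Nr+2\beta n'\le2k+9\beta n'$$
rows. The numbers $r$, $\Delta=g$, $D$ and $d$ are bounded independently of $n$, and therefore so are $K_1$ and $K_2$. Fix a constant $\theta\le1/(16K_1K_2)$ with $1/\theta$ an integer. By Lemma \ref{lem:flat} and Theorem \ref{thm:reduction}, the matrix $TW$ has a decoder with bounded constants and time $O(n)$ per round.

Finally, $\theta^{-d}TW$ has bounded nonnegative integer entries and bounded row and column weights. Write it as $PB$ by Lemma \ref{lem:binary}. For large $n$, the binary matrix $B$ has at most $2k+20\beta n\le(2+\eps)\delta n$ rows. From $y=Bx+e$ we compute $\theta^dPy=TWx+\theta^dPe$ in linear time, and decode it with noise bound $\theta^d\|P\|\eta$. So $B$ is the required matrix.
\end{proof}

\section{Sublinear Sparsity}

Blocks in the last section are longer than $n/k$, and taking all their moments makes the constants exponential in the block length. For Theorem \ref{thm:general} we take only polylogarithmically many moments, but we take them on every dyadic interval of the block.

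Let $c$ be a large absolute integer constant and $g=cL^2$. Let $h$ be the least positive integer with $2^h\ge4gh2^L$, and put
$$d=2^h,\qquad t=4gh .$$
Then $h=O(L+\log c)$ and $d\ge tn/k$. We take $c$ so large that $g\ge80hL$.

If $k<t$, then $n\le t2^L$. In that case Lemma \ref{lem:prony}, with $E=\emptyset$ and $u=k$, shows that the matrix $V_{2k}$ on $n$ points satisfies Theorem \ref{thm:general}, with $C=2^{O(L^4)}$. From now on assume $k\ge t$.

Cut $x$ into at most $2k/t$ blocks of length $d$, padding with zeros. The dyadic intervals of a block form a binary tree of height $h$. For a node $v$, let $|v|$ be its depth and let $x_v\in\R^d$ be the restriction of the block to $v$. Define
$$(Wx)_{v,i}=\theta^{t|v|+i}\mu_i(x_v)\qquad(0\le i<t).$$
The $t$ coordinates of a node are cut into consecutive chunks of length $g$. There are $Ng\le4dk$ coordinates in all. Reading the zeroth moments of the leaves gives a left inverse with $\|W^-\|\le\theta^{-th}$. If $v,v'$ are the children of $p$, then
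\begin{equation}\label{eq:children}
(Wx)_v+(Wx)_{v'}=\theta^t(Wx)_p .
\end{equation}

\begin{lemma}\label{lem:tree}
Let $K=(2d)^{4t}$ and $K_2=9d^2tK$. For every $0<\theta\le1/K$, this map has a $(k,80k,K_2,\theta)$-predictor that runs in time $k\cdot\poly(d)$.
\end{lemma}
\begin{proof}
{\em The algorithm.} Put $\lambda=2dt\nu/k$. For a node $v$ and an integer $0\le u\le t/4$, apply Lemma \ref{lem:prony} with $E=\emptyset$ and $r=2u$ to the numbers $\theta^{-t|v|-i}\hat w_{v,i}$, $i<2u$. Restrict its output to $v$ and call the result $z$. Say that $u$ {\em explains} $v$ if $Wz$ is within $2\lambda$ of $\hat w$ at every coordinate $(v,i)$ with $i\ge2u$, and at every coordinate of every proper descendant of $v$. If some $u$ explains $v$, let $u_v$ be the least one and $z_v$ the corresponding vector.

A node is {\em terminal} if it is explained and no proper ancestor is. It is {\em open} if neither it nor any ancestor is explained. Start from $\tilde w=\hat w$ and make these changes:
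\begin{enumerate}
\item For each terminal $v$ and each proper descendant $q$ of $v$, set $\tilde w_q=(Wz_v)_q$.
\item For each open $p$ with a terminal child, choose one such child $v$, with sibling $v'$. Set $\tilde w_v=(Wz_v)_v$ and $\tilde w_{v'}=\theta^t\hat w_p-(Wz_v)_v$.
\item Move each coordinate of $\tilde w$ to the nearest point within distance $\lambda$ of the corresponding coordinate of $\hat w$.
\end{enumerate}
Return $\tilde w$ and $\cE=\emptyset$.

{\em What has to be counted.} Let $x$ be $k$-sparse with $\|Wx-\hat w\|_1\le\nu$. By step 3, $\|Wx-\tilde w\|_1\le\nu+Ng\lambda\le9d^2t\nu$. Call a coordinate {\em accurate} if $Wx-\tilde w$ is at most $K\theta\lambda$ in absolute value there. The accurate coordinates contribute at most $NgK\theta\lambda\le K_2\theta\nu$ in total. So it suffices to cover the other coordinates by a set $\cF$ of chunks of total length at most $40k$.

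Call a tree {\em good} if $|Wx-\hat w|\le\lambda$ on all of its coordinates. At most $\nu/\lambda$ trees are not good. They have at most $k$ coordinates in total, and we put all their chunks in $\cF$. In a good tree, step 3 cannot increase any error. We now consider only good trees and ignore that step.

{\em Light nodes.} Let $k_v$ be the number of nonzero entries of $x_v$. Call $v$ {\em light} if $k_v\le t/4$, and {\em heavy} otherwise. A light node is explained by $u=k_v$. Indeed, for that $u$, Lemma \ref{lem:prony} gives
$$\|z-x_v\|_1\le(2d)^{3t}\lambda\theta^{1-t|v|-2u},$$
so $|W(z-x_v)|\le d^t(2d)^{3t}\theta\lambda\le\lambda$ on every tested coordinate. In particular, open nodes are heavy and are not leaves.

For a terminal node $v$ put $f_v=x_v-z_v$. Then $|Wf_v|\le3\lambda$ on all the coordinates tested for $u_v$. If $v$ is light, then $u_v\le k_v$ and $f_v$ is $2k_v$-sparse. Apply Lemma \ref{lem:decay} to $\theta^{t|v|}f_v$ with $j=u=2k_v$. It bounds $|Wf_v|$ by $3(2d)^{2t}\theta\lambda$ at $(v,i)$ for $i\ge4k_v$, and at all proper descendants of $v$. Thus every coordinate strictly below a light terminal node is accurate. If $v$ was chosen in step 2, then by \eqref{eq:children} both $v$ and its sibling are accurate from index $4k_v$ on.

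{\em The count.} In a binary forest, the nodes with two children are no more numerous than the leaves. Using this, we cover the remaining inaccurate coordinates by a prefix of each node.
\begin{itemize}
\item The roots have at most $2k$ coordinates.
\item An open node without a terminal child has two heavy children. Minimal heavy nodes are disjoint, so there are at most $4k/t$ of them, and hence at most $4k/t$ nodes with two heavy children. Their children have at most $8k$ coordinates.
\item If $v$ is chosen in step 2, prefixes of length $\min(4k_v,t)$ suffice for $v$ and its sibling, whether $v$ is light or heavy. Terminal nodes are disjoint, so these prefixes have total length at most $8k$.
\item Strictly below a heavy terminal node $v$, prefixes of total length $16k_v$ suffice, as we show next. These contribute at most $16k$.
\end{itemize}

Fix a heavy terminal node $v$, and let $\omega(q)$ count the nonzero entries of $f_v$ in a descendant $q$. Then $\omega(v)\le k_v+t/4\le2k_v$. The two children of $v$ have $2t\le8k_v$ coordinates. Every other node below $v$ is a child of a proper descendant $p$ of $v$. Let $q,q'$ be the children of $p$, with $\omega(q)\le\omega(q')$. We have $|Wf_v|\le3\lambda$ on all coordinates of $p$, $q$ and $q'$. There are three cases.
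\begin{enumerate}
\item[(i)] If $\omega(p)\le t$, Lemma \ref{lem:decay} at $p$, with $j=0$, shows that $q$ and $q'$ are entirely accurate.
\item[(ii)] If $\omega(q)\le t<\omega(p)$, Lemma \ref{lem:decay} at $q$ bounds the error at $(q,i)$ by $3(2d)^{2t}\theta\lambda$ for $i\ge\omega(q)$. By \eqref{eq:children} applied to $f_v$, the error at $(q',i)$ exceeds this by at most $3\theta^t\lambda$. So prefixes of length $\omega(q)$ suffice for both. These nodes $q$ are disjoint, since each is maximal subject to $\omega\le t$. The total length is at most $2\omega(v)\le4k_v$.
\item[(iii)] At most $\omega(v)/t$ nodes $p$ have $\omega(q)>t$. Their children have at most $2\omega(v)\le4k_v$ coordinates.
\end{enumerate}
This gives the claimed $16k_v$, so all the prefixes together have length at most $34k$.

It remains to round each prefix up to whole chunks. A prefix that is neither empty nor full belongs to a child of a heavy node, or to a child of a node with $\omega>t$. Each depth has at most $4k/t$ nodes of the first kind and $2k/t$ of the second. Rounding therefore adds at most $g\cdot12kh/t=3k$. Including the trees that are not good, $\cF$ has total length at most $38k$.
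\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $\kappa=80k$, $r=g$, $s=\lceil k/L\rceil$ and $M=\lceil100\kappa/g\rceil$. Form $H$ by sending each of the $Ng$ edges independently to a uniformly random one of $M$ right vertices.

Suppose that $H$ is not $(\kappa,r,s)$-balanced. An overloaded vertex meets more than $g/2$ edges of $\cE\cup\cF$. So some set of at most $\kappa/g$ chunks has $j>s$ edges that all end in a set of $M'=\lfloor2j/g\rfloor\ge1$ right vertices. For a fixed set of chunks and a fixed $j$, this has probability at most
$$\binom M{M'}\binom\kappa j\Big(\frac{M'}M\Big)^j\le\Big(\frac{eM}{M'}\Big)^{M'}\Big(\frac{2e}{100}\Big)^j\le2^j\cdot2^{-4j}.$$
The last step uses $M/M'=O(L)$ and $M'\le2j/(cL^2)$, with $c$ large. Since $Ng\le4dk$ and $g\ge80hL$, the number of sets of chunks is at most $(4edk/\kappa)^{\kappa/g}\le2^{80kh/g}\le2^s$. Summing over these sets and over $j>s$ shows that $H$ fails to be balanced with probability at most $2^{-2s}$. This is less than $0.01$, because $s\ge t/L\ge c$.

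Split the right vertices of $H$. Splitting cannot increase any load, so $H$ remains balanced. It now has at most $2M$ right vertices, of degree at most $\Delta=\lceil Ng/M\rceil\le dg$. Take $G$ from Theorem \ref{thm:lossless}(b), with $Ng$ left vertices and set size $9s$. It has degree $D=O(L)$ and $O(sL)=O(k)$ rows. Thus $T$ has at most $2Mg+O(k)=O(k)$ rows.

We have $h=O(L)$ and $t=O(L^3)$, so $K_1=2^{O(L^3)}$ and $K_2=2^{O(L^4)}$. Let $1/\theta$ be the least power of two that is at least $16K_1K_2$. Then $\|TW\|\le2^{O(L^3)}$ and $\|W^-\|\le\theta^{-th}=2^{O(L^8)}$. Lemma \ref{lem:tree} and Theorem \ref{thm:reduction} give a decoder for $TW$ with $C=2^{O(L^8)}$. Each round takes time $k\cdot\poly(d)=k(n/k)^{O(1)}$.

Finally, take $A=\theta^{-t(h+1)}TW$. This is an integer matrix whose entries have $O(L^8)$ bits, and each column has at most $t(h+1)(r+D)=O(L^6)$ nonzero entries. The same decoder applies after rescaling $y$ and $\eta$.
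\end{proof}

\end{document}
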